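# Multi-agent MILPs without consensus: order-optimal constraint tightening under message losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $m$ agents with mixed-integer decisions that share $p$ linear constraints, each agent contributing between 0 and 1 to every constraint and to the cost. In each communication round, the messages of up to $f$ agents may be lost. For $f\ge1$ the agents cannot agree on a schedule, yet they must commit to jointly feasible decisions. For $p\ge3$ and $m\ge\max\{p^3,2f\}$, we determine up to absolute constants the least constraint tightening with which a deterministic algorithm can guarantee this. It is $\Theta(\sqrt p+f)$ when each agent knows only its own data. This order is attained in $\mathrm{poly}(p,f)\log^2 m$ rounds, and only single-agent integer programs are solved. It is $\Theta(\sqrt p+\min\{f,p\})$ when all local data are shared in advance and the capacities are measured locally with a tolerance $\varepsilon\in(0,1]$, however small. The second lower bound is topological. For $f\ge p$, it shows that the order $p$ of the tightening in existing decomposition methods cannot be improved.**

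***Index Terms*—Distributed optimization, mixed-integer programming, fault tolerance, discrepancy theory**

## I. Introduction

Let $m\ge2$ agents cooperate on the Mixed Integer Linear Program (MILP)

$$\min_{x_i\in X_i}\ \sum_{i=1}^m c_i^\top x_i\quad\text{subject to}\quad\sum_{i=1}^m A_ix_i\le b, \tag{$\mathcal P$}$$

where $b\in\mathbb R^p$ and each $X_i$ is a bounded mixed-integer polyhedral set. Units and origins are chosen so that each agent contributes between 0 and 1 to the cost and to every coupling constraint. Decomposition methods start from the tightened relaxation

$$J_\rho^\star=\min_{x_i\in \operatorname{conv}(X_i)}\ \sum_{i=1}^m c_i^\top x_i\quad\text{subject to}\quad\sum_{i=1}^m A_ix_i\le b-\rho\mathbf 1, \tag{$\mathcal P_{\mathrm{LP},\rho}$}$$

and use the margin $\rho\ge0$ to absorb the return to discrete decisions.

The dual methods in [1], [2] rely on a central unit and use $\rho=p$ in the worst case. The bounds in [4], [5] also grow linearly with $p$. A central unit that rounds carefully needs only $\rho=O(\sqrt p)$, by Spencer's theorem [7] in its multiple-choice form [8]. Falsone, Margellos and Prandini [3] removed the central unit from [2], with resilience to communication failures among their aims. Their solution is feasible from some unknown iteration on, provided that information keeps flowing between all agents. The cutting-plane method in [6] also relies on connectivity over time.

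This paper asks what margin is needed when decisions must become final although failures persist. We allow the messages of up to $f$ agents to be lost in every round. Already for $f=1$, no deterministic protocol reaches exact agreement [9], just as in asynchronous networks with one crash [10]. Approximate agreement remains possible [11], but nearby estimates may round to different schedules. If one feasible schedule switches on the first half of the agents and another switches on the second half, a mixture of the two can exceed the capacity by $m/2$.

We prove that agreement on a schedule is unnecessary. A margin $O(\sqrt p+f)$ suffices, which is the order that even a central unit needs when it never hears from $f$ agents. We also prove that disagreement has a cost of its own. Suppose that all local data are known to everyone and only $b$ is measured locally, with an arbitrarily small error. A central unit would then need $O(\sqrt p)$, whereas a large population needs at least $\frac12\min\{f,p-2\}$.

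Several ingredients are borrowed. The barrier function and the choice of a direction of small curvature come from discrepancy minimization [12], [13]. The idea that each failure should block at most one of many agreements is due to Borowsky and Gafni [14]. The lower bound follows the topological approach to distributed computing [15], [16], including the device of silencing an agent while its state changes. The main new step is a way to carry out the rounding when the participants never agree on its state.

Section II gives the algorithm and the main results, which are proved in Section III. Section IV interprets them for vehicle charging, and Section V concludes.

## II. Proposed approach

Put $q=f+1$, $d=p+1$ and $v_i(x_i)=(A_ix_i,c_i^\top x_i)\in[0,1]^d$. Agents $1,\dots,q$ are called *leaders*. In every round at least one leader is heard by all agents, but nobody knows which one.

**Plans and weights.** A *table* is a list of $m$ vectors. Its $i$th entry is either $v_i(x_i)$ for some $x_i$ computed by agent $i$, or the placeholder $\mathbf 1$. A *plan* is a probability distribution on $d+1$ tables, and its *total* is the expected sum of the entries. Each leader first obtains a plan (Proposition 1). Different plans may have nothing in common.

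Together, the plans give agent $i$ a list of $n=q(d+1)$ *options* $v_{ia}\in[0,1]^d$. A *weight vector* $w=(w_{ia})$ consists of one probability vector $w_i\in\mathbb R^n$ per agent. Define

$$Vw=\sum_{i,a}w_{ia}v_{ia},\qquad \Gamma(w)=\sum_{i,a}\sqrt{w_{ia}}-m,\qquad G(w)=m-\|w\|_2^2 .$$

Both $\Gamma$ and $G$ are nonnegative and vanish exactly when $w$ is integral. Leader $l$ maintains a weight vector $w^l$. Leaders always forward the plans they know, so each knows every option to which it gives positive weight.

**Communication.** In the routine *Average*, each leader repeatedly replaces its vector by the mean of those it receives from leaders, including its own. The leader heard by all has weight at least $1/q$ in every mean. Hence the vectors stay in their initial convex hull, and their diameter shrinks by a factor $1-1/q$ per round. For weight vectors, Average runs for a fixed number of rounds that guarantees Euclidean diameter at most $\eta$.

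The routine *Reconcile* (Proposition 2) makes the leaders' lists agree in all but $f$ positions. It also gives leader $l$ a small set $Z_l$ that contains all entries of all the resulting lists.

**Proposals.** A leader with weights $w$ and set $Z$ proposes a direction $u$ by one of two rules.

*Rule A.* Let $\omega_i$ be the second largest entry of $w_i$. If $\omega_i<m^{-2}$, set $u_i=0$. Otherwise $u_i$ equals $\sigma_i\omega_i$ and $-\sigma_i\omega_i$ on the two largest entries of $w_i$, and zero elsewhere. Let $B(z,u)=\sum z_{ia}u_{ia}w_{ia}^{-3/2}$, summed over the support of $u$. Choose $\sigma$ as a vertex of the polytope

$$|\sigma_i|\le1,\qquad Vu=0,\qquad \sum u_{ia}w_{ia}^{-1/2}=0,\qquad B(z,u)=0\quad(z\in Z). \tag{1}$$

*Rule B.* Let $e=V(w-w(0))$, where $w(0)$ is the vector stored by the leader in step 4 below. Let $\mu>\max_je_j$ solve $\sum_j(\mu-e_j)^{-2}=1$, and put

$$r_j=(\mu-e_j)^{-2},\qquad H(z,u)=\sum_{j=1}^d r_j^{3/2}(Vz)_j(Vu)_j .$$

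An option is *active* if $w_{ia}\ge\tau$. Let $D=D(w)$ be the number of active options minus $m$. If $D<24q$, propose zero. Otherwise consider the vectors $u$ that vanish on inactive options, sum to zero on every agent, and satisfy

$$w^\top u=0,\qquad r^\top Vu=0,\qquad z^\top u=H(z,u)=0\quad(z\in Z). \tag{2}$$

Require also $(Vu)_j=0$ for the $\min\{d,\lfloor D/4\rfloor\}$ indices with largest $r_j$. From an orthonormal basis of this subspace, propose a member minimizing $H(u,u)$.

The parameters are

$$\kappa=d+3q+1,\quad \Gamma_0=n\kappa+2,\quad \tau=(20n\Gamma_0)^{-2},\quad \delta_A=\frac1{4q},\quad \delta_B=\frac\tau{4q},$$

$$S_A=\lceil256qn\ln(mn)\rceil,\qquad S_B=\lceil 8\Gamma_0/(q\delta_B^2)\rceil,\qquad \eta=(mp)^{-C},$$

where $C$ is a sufficiently large absolute constant.

**Algorithm 1** Solving $\mathcal P$ without consensus

1. Every leader obtains a plan.
2. Leader $l$ sets each $w_i^l$ to the distribution of its own plan. Run Average.
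3. Repeat Step(A) $S_A$ times.
4. Leader $l$ stores $w^l(0)=w^l$.
5. Repeat Step(B) $S_B$ times.
6. Every leader announces an option of largest weight for each agent.
7. Agent $i$ follows any announcement it receives. It commits to the decision that produced that option, or to any $x_i\in X_i$ if the option is a placeholder.

**Step(X)**, executed by every leader $l$

1. Start with an empty list and $Z_l=\emptyset$.
2. Repeat $2q$ times: append the proposal of Rule X for $(w^l,Z_l)$, then run Reconcile.
3. If X = A or $G(w^l)\ge24q+2$, *move*: add $\delta_X$ times the sum of the list to $w^l$.
4. Run Average.

Rule A makes most agents nearly integral without changing resource use, and Rule B continues the rounding. Simply averaging one proposal per leader would fail, because proposals can cancel. In Step, proposals in different positions are orthogonal, and more than half of the positions are undisputed.

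### A. Statement of the main results

**Assumption 1** (Boundedness). *Each $X_i$ is nonempty and bounded, and $v_i(x_i)\in[0,1]^d$ for all $x_i\in X_i$.* □

**Assumption 2** (Message losses). *We have $0\le f<m$. In each round, the messages of some $m-f$ agents reach all agents. The messages of the other agents may be lost for any set of receivers. The loss pattern is unknown and may change every round.* □

A round may consist of several relaying steps. The connectivity assumption of [3], with period $T$, gives $f=0$ for rounds of $(m-1)T$ iterations.

**Assumption 3** (Measurements). *Agent $i$ knows a vector $b_i$ with $\|b_i-b\|_\infty\le\varepsilon$, where $0\le\varepsilon\le1$.* □

Under *local information*, agent $i$ knows $m,p,f,\varepsilon,\rho$, its index, $b_i$ and $(X_i,A_i,c_i)$. Under *shared information*, it also knows every $(X_j,A_j,c_j)$.

A deterministic algorithm *attains the margin $\rho$* if the following holds whenever $\mathcal P_{\mathrm{LP},\rho}$ is feasible. For all admissible measurements and losses, every agent commits irrevocably to some $x_i\in X_i$ after finitely many rounds, and

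$$\sum_iA_ix_i\le b,\qquad \sum_ic_i^\top x_i\le J^\star_\rho+\rho . \tag{3}$$

**Theorem 1** (Feasibility and performance). *Under Assumptions 1–3 and local information, Algorithm 1 attains every margin*

$$\rho\ge250\sqrt p+25f.$$

*It stops after a number of rounds that is fixed in advance and bounded by $\mathrm{poly}(p,f)\log^2m$. Each agent solves $O((f+1)p^2\log^2(mp))$ MILPs over its own set $X_i$, and no other integer program is solved.* □

**Theorem 2** (Arbitrarily many failures). *Under Assumptions 1–3 and shared information, every margin $\rho\ge p+2\varepsilon$ is attainable, whatever $f$ is. The number of rounds may depend on the local data.* □

**Theorem 3** (Lower bounds). *Suppose that a deterministic algorithm attains the margin $\rho$ under Assumptions 1–3, even with the cost requirement in (3) dropped.*

1. *If $m\ge p\ge2$, then $\rho\ge\sqrt p/4$, even under shared information.*
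2. *If information is local, $p\ge2$ and $m\ge2f$, then $\rho\ge f/2$.*
3. *If $\varepsilon>0$, $k=\min\{f,p-2\}\ge1$ and $m\ge k^3$, then $\rho\ge k/2$, even under shared information.* □

Part 1 is the classical Hadamard example and part 2 is elementary. Part 3 is the substantive bound. The three theorems give the following.

**Corollary 1** (Optimal margin). *Let $p\ge3$ and $m\ge\max\{p^3,2f\}$. The infimum of the attainable margins is $\Theta(\sqrt p+f)$ under local information. Under shared information and $0<\varepsilon\le1$, it is $\Theta(\sqrt p+\min\{f,p\})$. The implied constants are absolute.* □

To compare costs with [3], suppose that some point of $\prod_i\operatorname{conv}(X_i)$ satisfies the tightened constraints with slack $m\zeta>0$. Mix it with an optimal solution of $\mathcal P$, giving it weight $\rho/(\rho+m\zeta)$. This shows that $J^\star_\rho\le J^\star_{\mathcal P}+\rho/\zeta$, so (3) bounds the suboptimality by $\rho+\rho/\zeta$.

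## III. Proof of the main results

Until the end of the proof of Theorem 2, Assumptions 1–3 hold and $\mathcal P_{\mathrm{LP},\rho}$ is feasible. In particular, $b\ge\rho\mathbf 1$ and $0\le J^\star_\rho\le m$.

**Proposition 1** (Plans). *In $O(d^2\log^2(md))$ rounds, every leader can obtain a plan whose total is at most $(b-\rho\mathbf 1,J^\star_\rho)+(f+3)\mathbf 1$.*

*Proof.* We first describe a sequential procedure that uses one measurement $b_l$. A *query* is a vector $\lambda\in\mathbb R^d$ with positive entries. An *answer* is a table with at most $f$ placeholders, whose other entries minimize $\lambda^\top v_i(x_i)$ over $X_i$.

Fix an integer level $J\in[0,m]$ and put

$$\beta=\big(\min\{b_l-(\rho-\varepsilon)\mathbf 1,\ m\mathbf 1\},\ J\big)\in[0,m]^d.$$

For an answer with sum $y$, let $g=y-\beta-f\mathbf 1$, so that $\|g\|_\infty\le2m$.

Run the central-cut ellipsoid method from the ball of radius 2 about the origin. If the current center $\lambda$ has an entry $\lambda_j\le0$, keep the half $\{\lambda':\lambda'_j\ge\lambda_j\}$. Otherwise query $\lambda$ and keep $\{\lambda':g^\top\lambda'\ge g^\top\lambda\}$. Stop if $g=0$, or after $\lceil(2d+2)d\ln(16md)\rceil+1$ cuts. The level *succeeds* if a convex combination of the collected vectors $g$ is at most $\mathbf 1$.

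Every level $J\ge J^\star_\rho$ succeeds. Indeed, an optimal solution of $\mathcal P_{\mathrm{LP},\rho}$ has $\sum_iv_i(x_i)\le\beta$, so each answer satisfies $g^\top\lambda\le0$ at its query. If the level failed, separation would give a probability vector $\lambda^*$ with $g^\top\lambda^*\ge1$ for all collected $g$. Then $g^\top\lambda'\ge1/2$ on the cube $\lambda^*+[0,1/(4md)]^d$, so this cube would survive every cut. This is impossible, because the initial volume is at most $4^d$ and each cut multiplies it by at most $e^{-1/(2d+2)}$ [17, Ch. 8].

Bisection therefore finds a successful level $J<J^\star_\rho+1$. By Carathéodory's theorem, its convex combination needs only $d+1$ tables. This plan has total at most $\beta+(f+1)\mathbf 1$, which gives the stated bound.

On the network, each leader keeps a transcript of this procedure, initially containing only its measurement. In one round the leaders broadcast their transcripts. In the next, every agent broadcasts each transcript it received, together with its reply to that transcript's next query. Some leader was heard by all in the first round. Hence every leader receives at least $m-f$ replies for some transcript. It adopts that transcript and extends it, using placeholders for missing replies. Finished transcripts are padded with dummy queries. Thus every two rounds advance all leaders by one query, and each agent solves at most $q$ MILPs per query. □

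**Proposition 2** (Reconcile). *Suppose that each leader holds a list of length $L\le2q$. In $O(q\log(2q))$ rounds, each leader $l$ can obtain a new list and a set $Z_l$ such that:*

1. *each new entry occupied the same position in some old list;*
2. *$|Z_l|\le L+f$, and $Z_l$ contains all entries of all new lists;*
3. *the new lists agree in all but at most $f$ positions.*

*Proof.* Leader $l$ starts Average with the $l$th unit vector of $\mathbb R^q$ and forwards all lists it knows. Run it until the resulting vectors $\pi^l$ are guaranteed to differ by at most $\eta_0=1/(16q^2)$ in each entry. If $\pi^l_k>\eta_0$, then every leader has a positive $k$th entry and therefore knows list $k$.

Put $C^l_k=\sum_{j\le k}\max\{\pi_j^l-\eta_0,0\}$. Then $C^l_0=0$, $C^l_q\ge1/2$ and $|C_k^l-C_k^{l'}|\le1/(16q)$. In position $s$, leader $l$ copies from the list $k$ that satisfies

$$C^l_{k-1}<\frac{s}{4q}\le C^l_k .$$

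This list is known to all leaders. For every $l$, the choices of all leaders lie in the integer interval

$$K_l(s)=\Big\{k:\ C^l_{k-1}<\frac s{4q}+\frac1{16q},\quad C^l_k\ge\frac s{4q}-\frac1{16q}\Big\}.$$

If $k,k+1\in K_l(s)$, then $C_k^l$ is within $1/(16q)$ of $s/(4q)$. For each $k<q$ this happens for at most one $s$. Hence $\sum_s(|K_l(s)|-1)\le f$. Let $Z_l$ collect, for all $s$, the $s$th entries of those lists in $K_l(s)$ that $l$ knows. All three claims follow. □

We now track the weights of leader 1, written $w$ before a call of Step and $w^+$ after it. A quantity is *negligible*, written $O^*(\sqrt\eta)$, if its size is at most $(mp)^{C_0}\sqrt\eta$ for an absolute constant $C_0$ that does not depend on $C$. Since $f<m$, the numbers $n$, $1/\tau$, $S_A$ and $S_B$ are bounded by fixed powers of $mp$. We can therefore choose $C$ so that each negligible term below, summed over all calls, is less than $1/100$, and so that $\eta\le\frac12\min\{\tau,m^{-2}\}$.

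**Proposition 3** (One step). *Step keeps every $w^l$ a weight vector. Moreover, $\|w^+-w-tU\|_2\le\eta$ for some $t\in[0,\delta_X]$, with $t=0$ if no leader moves and $t=\delta_X$ if all move. Here $U=\bar u_1+\dots+\bar u_{2q}$, and:*

1. *each $\bar u_s$ is a convex combination of proposals;*
2. *at least $q$ of the $\bar u_s$ are single proposals;*
3. *if $s'<s$, every proposal in $\bar u_{s'}$ belonged to the set $Z$ used to compute each proposal in $\bar u_s$.*

*Proof.* Proposals sum to zero on each agent. A proposal of Rule A satisfies $|u|\le2w^l$ entrywise, for every leader $l$. A proposal of Rule B has entries of size at most 1 and is supported where $w^l\ge\tau/2$. The step sizes therefore preserve nonnegativity.

After Average, $w^+$ is a convex combination of the leaders' updated vectors, with some coefficients $\alpha_l$. Let $\alpha$ be the sum of $\alpha_l$ over the leaders that moved, and put $t=\alpha\delta_X$. Let $\bar u_s$ be the mean of their $s$th entries with weights $\alpha_l/\alpha$. If $\alpha=0$, use the list of leader 1. This gives the estimate and claim 1.

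Claim 2 follows from Proposition 2, part 3. By part 1, any final entry in position $s'$ was present in some list just after the $(s-1)$th call of Reconcile. By part 2, it then belonged to every $Z_l$. This proves claim 3. □

Every set $Z$ passed to a rule has at most $3q-1$ elements, by Proposition 2.

**Proposition 4** (Few fractional agents). *After step 3 of Algorithm 1, $Vw$ is a convex combination of the plan totals and $\Gamma(w)\le\Gamma_0$.*

*Proof.* The first claim holds because all proposals satisfy $Vu=0$.

The polytope (1) has at most $d+3q$ equations, so at a vertex all but $d+3q$ of the $\sigma_i$ equal $\pm1$. Agents with $\omega_i<m^{-2}$ contribute at most 1 to $\sum_i\sqrt{\omega_i}$. Also $\Gamma\le n\sum_i\sqrt{\omega_i}$. Thus, at the proposer's weights,

$$B(u,u)\ge\sum_i\sigma_i^2\sqrt{\omega_i}\ge\Gamma/n-\kappa .$$

On the support of any proposal, all leaders have weights at least $m^{-2}/2$. Evaluating this inequality and the equations (1) at $w$ therefore causes only negligible errors. By Proposition 3, $\sum U_{ia}w_{ia}^{-1/2}$ is negligible and

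$$B(U,U)\ge q\big(\Gamma(w)/n-\kappa\big)-O^*(\sqrt\eta).$$

We have $|\delta_AU|\le w$, and $\sqrt{1+x}\le1+x/2-x^2/16$ for $|x|\le1$. Consequently,

$$\Gamma(w^+)-n\kappa\le\Big(1-\frac1{256qn}\Big)\big(\Gamma(w)-n\kappa\big)+O^*(\sqrt\eta).$$

Initially $\Gamma(w)\le mn$, so $S_A$ calls suffice. □

**Proposition 5** (Rounding). *After step 5 of Algorithm 1,*

$$G(w)\le24q+4,\qquad Vw\le Vw(0)+(130\sqrt d+33)\mathbf 1 .$$

*Proof.* *Counting active options.* For each agent, call all entries of $w_i(0)$ except one largest entry *minor*. Minor entries are at most $1/2$, and $\Gamma=\sum\sqrt{w_{ia}}(1-\sqrt{w_{ia}})$. Their square roots therefore sum to at most $4\Gamma_0$. Since $1-\|w_i\|_2^2\le2(1-\max_aw_{ia})$, we get $G(w(0))\le8\Gamma_0$.

Call an agent *settled* if all its minor entries are below $\tau/2$. There are at most $6\Gamma_0/\sqrt\tau$ unsettled agents. A settled agent has one active option at every leader, so all proposals vanish on it and its weights are only averaged.

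At all times and at every leader, the settled agents thus contribute at most $6\Gamma_0\sqrt\tau+O^*(\sqrt\eta)$ to $G$. An unsettled agent with one active option contributes at most $2n\tau$, so these agents together contribute at most $12n\Gamma_0\sqrt\tau$. The two contributions sum to less than 1. Each remaining agent contributes at most 1 to $G$ and at least 1 to $D$. Hence

$$D(w^l)\ge G(w^l)-1 . \tag{4}$$

The unsettled agents have at most $1/\tau$ options in total, so every proposal satisfies $\|u\|_1\le\tau^{-1/2}$. This gives $\|tVU\|_\infty\le1/2$.

*Curvature of a proposal.* Suppose that $D\ge24q$. The vectors that are supported on active options and sum to zero on each agent form a space of dimension $D$, which involves at most $2D$ coordinates. There are at most $6q\le D/4$ equations in (2), and Rule B imposes at most $D/4$ more. Its subspace thus has dimension at least $D/2$.

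Every index $j$ for which $(Vu)_j$ is not required to vanish has $r_j\le4/D$. The sum of $r_j^{3/2}$ over these indices is therefore at most $2/\sqrt D$. By Bessel's inequality, the sum of $(Vu)_j^2$ over an orthonormal basis is at most $2D$. The proposal consequently satisfies

$$H(u,u)\le8/\sqrt D,\qquad\text{and}\quad H(u,u)=0\ \text{ if }D\ge4d. \tag{5}$$

*The barrier.* Define

$$\Psi(e)=\min_{\mu>\max_je_j}\Big\{\mu+\sum_j\frac1{\mu-e_j}\Big\}.$$

Then $\Psi(e)\ge\max_je_j$ and $\Psi(0)=2\sqrt d$. The minimizer is the $\mu$ of Rule B, and $\mu-e_j\ge1$ for all $j$. Both $\Psi$ and $\mu$ are monotone in $e$, and both increase by $s$ when $s\mathbf 1$ is added to $e$. They are therefore 1-Lipschitz in the maximum norm. It follows that $r_j$ and $r_j^{3/2}$ are 6-Lipschitz.

For $s\ge1$ and $|x|\le1/2$ we have $1/(s-x)\le1/s+x/s^2+2x^2/s^3$. Keeping $\mu$ fixed gives

$$\Psi(e+tVU)\le\Psi(e)+t\,r^\top VU+2t^2H(U,U). \tag{6}$$

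*A joint potential.* For $g\ge0$, let $h(g)=8/\sqrt{\max\{g-2,1\}}$ if $g<4d+2$, and $h(g)=0$ otherwise. The function $\varphi(g)=\int_0^gh$ is concave, 8-Lipschitz and bounded by $8+32\sqrt d$.

Consider a call in which some leader moves. The values $G(w^l)$ differ by less than 1. By (4), every leader has $D(w^l)\ge24q$ and $D(w^l)\ge G(w)-2$. By (5), all proposals are unit vectors with $H(u,u)\le h(G(w))$, where $H$ is the proposer's form.

Replacing the proposer's $w$, $r$ and $H$ by those of leader 1 causes negligible errors. By (2) and Proposition 3, both $w^\top U$ and $r^\top VU$ are negligible, and so is $H(\bar u_s,\bar u_{s'})$ for $s\ne s'$. The $\bar u_s$ are mutually orthogonal, and at least $q$ of them have norm 1. Using the convexity of $u\mapsto H(u,u)$, we obtain

$$\|U\|_2^2\ge q,\qquad H(U,U)\le2q\,h(G(w))+O^*(\sqrt\eta).$$

Together with (6), this yields

$$G(w^+)\le G(w)-qt^2+O^*(\sqrt\eta), \tag{7}$$

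$$\Psi(e^+)\le\Psi(e)+4qt^2h(G(w))+O^*(\sqrt\eta).$$

Both inequalities also hold, with $t=0$, when nobody moves. Since $h(G(w))$ is a supergradient of $\varphi$, the quantity $\Psi(e)+4\varphi(G(w))$ increases only negligibly in each call. At the end,

$$\max_je_j\le2\sqrt d+4(8+32\sqrt d)+1=130\sqrt d+33 .$$

Finally, if $G(w)<24q+3$ before some call, then (7) keeps it below $24q+4$. Otherwise all leaders move in all $S_B$ calls. Then (7) gives a final value of at most $8\Gamma_0-S_Bq\delta_B^2+1\le1$. □

*Proof of Theorem 1.* Let $a_i$ be the option followed by agent $i$. It has largest weight at some leader, so

$$w_{ia_i}\ge\max_aw_{ia}-2\eta\ge\|w_i\|_2^2-2\eta .$$

All options lie in $[0,1]^d$, and a placeholder dominates every decision. Therefore

$$\sum_iv_i(x_i)\le\sum_iv_{ia_i}\le Vw+\sum_i(1-w_{ia_i})\mathbf 1\le Vw+(G(w)+1)\mathbf 1 .$$

Propositions 1, 4 and 5 give

$$\sum_iv_i(x_i)\le(b-\rho\mathbf 1,J^\star_\rho)+\big(130\sqrt{p+1}+25f+65\big)\mathbf 1 . \tag{8}$$

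The last coefficient is at most $250\sqrt p+25f$, which proves (3).

A call of Step takes $O(q^2\log(mp))$ rounds. Moreover, $S_A=O(qn\log(mn))$, and $S_B$ is polynomial in $p$ and $f$. Together with Proposition 1, this gives the stated counts. □

**Remark 1** (Asynchronous crashes). Theorem 1 extends to asynchronous networks with reliable links between all pairs and at most $f<m/2$ crashes, by the standard common-core exchange [18]. To simulate a round, each agent performs three exchanges. In each one it broadcasts everything it has collected and waits for $m-f$ messages.

Each sender in the third exchange has missed at most $f$ messages of the second. Some second message was therefore missed by at most $f<m-f$ of these senders, and it reaches every agent that finishes. That message contains $m-f$ original messages, as Assumption 2 requires. A crashed agent is treated in the analysis as one that continues but is never heard. If crashed agents implement arbitrary points of their sets $X_i$, then (8) shows that $\rho\ge250\sqrt p+26f$ suffices. □

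*Proof of Theorem 2.* Write the relaxation with right-hand side $\beta$ as a linear program in weights on the vertices of the sets $\operatorname{conv}(X_i)$. Let $w(\beta)$ be its lexicographically smallest optimal solution. It is a vertex with at most $m+p$ positive entries, so at most $p$ agents are fractional.

The value of a bounded linear program is Lipschitz in its right-hand side wherever the program is feasible. Applying this to each successive lexicographic objective shows that $w(\beta)$ is Lipschitz, with a constant determined by the shared data.

The leaders run Average on the vectors $b_l-(\rho-\varepsilon)\mathbf 1$. The results $\beta_l$ lie between $b-\rho\mathbf 1$ and $b-(\rho-2\varepsilon)\mathbf 1$. After sufficiently many rounds, the vectors $w(\beta_l)$ differ by less than $1/2$ in every entry.

Each agent then receives some $\beta_l$ and commits to its vertex of largest weight in $w(\beta_l)$. Every agent that is integral in $w(\beta_1)$ follows that solution. The other agents add at most $p$ to the cost and to each constraint, which proves (3). □

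The main lower bound rests on the next proposition. It says that $f$ failures can keep the outcome of any algorithm continuous in $f$ parameters.

**Proposition 6** (Continuous families of executions). *Fix shared local data with binary decisions, and let $\varepsilon>0$. Let $b(\theta)$ be continuous on a cube $\Theta\subset\mathbb R^k$, where $k\le f$. Suppose that a deterministic algorithm makes all agents commit in every execution with capacity $b(\theta)$, $\theta\in\Theta$. Then there is a continuous map $\xi:\Theta\to[0,1]^m$ such that, for every $\theta$, both $\lfloor\xi(\theta)\rfloor$ and $\lceil\xi(\theta)\rceil$ are outcomes of admissible executions with capacity $b(\theta)$.*

*Proof.* We may assume that each agent transmits its whole *view*, namely its measurement and everything it has received. Choose a finite set of measurement values such that every $b(\theta)$ is at distance less than $\varepsilon$ from one of them. The executions using these values form a finitely branching tree. By König's lemma, there is a round $R$ by which all agents have committed in all of them.

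For each round we construct, for every agent $i$, a finite cover of $\Theta$ by relatively open sets $O_i(s)$ indexed by views. These covers satisfy:

$(*)$ If $\theta\in O_i(s_i)$ for all $i$, then the views $s_1,\dots,s_m$ occur together in an admissible execution with capacity $b(\theta)$.

At round zero, take $O_i(s)=\{\theta:\|b(\theta)-s\|_\infty<\varepsilon\}$.

Given the covers for one round, choose $\ell>0$ such that every subset of $\Theta$ of diameter at most $2\ell$ lies in a member of each cover. All distances are in the maximum norm. Give agent $i$ the grid formed by the hyperplanes

$$\theta_j\in\ell(\mathbb Z+i/m),\qquad j=1,\dots,k.$$

Let $W_i$ be the closed neighborhood of this grid of radius $\ell/(8m)$, and $W_i'$ the open neighborhood of radius $\ell/(4m)$. Each coordinate of $\theta$ can account for membership in at most one $W_i'$. Hence $\theta$ belongs to at most $k\le f$ of these sets.

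Replace each grid cell by its open $\ell/(8m)$-neighborhood within $\Theta$, and label it with a view $s$ for which it lies in $O_i(s)$. Let $O_i'(s)$ be the union of the enlarged cells labeled $s$. These sets still cover $\Theta$, and a point outside $W_i$ belongs to exactly one of them.

A next-round view of agent $j$ is a tuple $(s_i)_{i\in I}$, where $I\ni j$ is the set of agents it hears. Assign to this view the open set

$$O_j'(s_j)\ \cap\bigcap_{i\in I\setminus\{j\}}\big(O_i'(s_i)\setminus W_i\big)\ \cap\ \bigcap_{i\notin I}W_i' .$$

These sets cover $\Theta$, as one sees by taking $I=\{j\}\cup\{i:\theta\notin W_i\}$.

Suppose that $\theta$ lies in one such set for every agent. The previous views that the agents record for themselves occur together, by $(*)$. If another agent records a message from $i$, then $\theta\notin W_i$, so that message equals the view that $i$ records for itself. Every agent missed by someone satisfies $\theta\in W_i'$, so there are at most $f$ such agents. The execution thus extends by an admissible round, and $(*)$ is preserved.

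At round $R$, let $E_i^a$ be the union of the sets $O_i(s)$ whose views have decision $a\in\{0,1\}$. The open sets $E_i^0$ and $E_i^1$ cover $\Theta$. A partition of unity gives a continuous $\xi_i:\Theta\to[0,1]$ that is positive only on $E_i^1$ and less than 1 only on $E_i^0$. The claim follows from $(*)$. □

*Proof of Theorem 3.* All costs below are zero. Unused agents contribute zero, and unused constraints read $0\le\rho$. A binary choice between any two contribution vectors can be encoded with $X_i=\{(1,0),(0,1)\}$.

*Part 1.* Let $N$ be the largest power of two with $2N\le p$, and let $M$ be an $N\times N$ Hadamard matrix. Agents $1,\dots,N$ choose signs $\sigma_i$, subject to

$$\sum_i\frac{1\pm M_{ji}\sigma_i}{2}\le \frac N2+\rho,\qquad j=1,\dots,N.$$

The tightened relaxation is feasible at $\sigma=0$. Every sign vector satisfies $\|M\sigma\|_2=N$, and hence $\|M\sigma\|_\infty\ge\sqrt N$. Thus $\rho\ge\sqrt N/2\ge\sqrt p/4$.

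*Part 2.* Impose $\sum_ix_i\le f+\rho$ and $\sum_i(1-x_i)\le f+\rho$ on $2f$ agents. Of these, $f$ have a free binary decision. The other $f$ are never heard, and their local constraints fix them either all to 0 or all to 1. Both tightened relaxations are feasible. The free agents cannot distinguish the two cases, so the same number $N$ of them choose 1 in both. Feasibility requires $N\le\rho$ and $f-N\le\rho$.

*Part 3.* Suppose that $\rho<k/2$. Take $k$ groups of $k^2$ binary agents, and let $N_j(x)$ be the sum of the decisions in group $j$. For $\theta\in\Theta=[0,k^2]^k$, impose

$$N_j(x)\le\theta_j+\rho\quad(j=1,\dots,k),\qquad \Big|\sum_jN_j(x)-\sum_j\theta_j\Big|\le\rho . \tag{9}$$

Writing the lower limit in terms of $1-x_i$ gives $k+2\le p$ constraints that satisfy Assumption 1. Only their right-hand side depends on $\theta$. The tightened relaxation is feasible, with $x_i=\theta_j/k^2$ in group $j$.

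Every solution of (9) satisfies $\theta_j-k\rho\le N_j(x)\le\theta_j+\rho$. Let $\xi$ be the map of Proposition 6. Since both of its roundings are feasible, $N_j(\xi(\theta))$ obeys the same bounds. Hence

$$F_j(\theta)=N_j(\xi(\theta))-\big(k-\tfrac12\big)$$

is nonpositive where $\theta_j=0$. It is nonnegative where $\theta_j=k^2$, because $k^2/2\ge k-1/2$.

The Poincaré–Miranda theorem [19] states that continuous functions with these signs on opposite faces of a cube have a common zero. At that zero no group sum is an integer, so every group contains an agent with $0<\xi_i<1$. The outcomes $\lfloor\xi\rfloor$ and $\lceil\xi\rceil$ then have totals that differ by at least $k$. Both satisfy (9) for the same $\theta$, so $k\le2\rho$, a contradiction. □

## IV. Application: plug-in electric vehicle charging

The instance (9) is itself a charging problem. Vehicles with on/off chargers are connected to $k$ feeders, each feeder has a power limit, and the fleet must keep its total consumption within a contracted band. Suppose that the fleet data were distributed beforehand and that every vehicle reads the current limits with its own meter. If $k$ transmitters can fail per round, no deterministic algorithm copes with a margin below $k/2$ charging powers. More accurate meters do not help, as long as their tolerance is positive.

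The same conclusion holds under the connectivity assumption of [3], if vehicles must commit by a fixed deadline and no bound on the period $T$ is known. Indeed, any finite loss pattern followed by perfect communication satisfies that assumption.

Theorem 1 applies to the vehicle-to-grid model of [1]–[3] after normalization, and it needs no uniqueness assumption. It does not improve that benchmark numerically. The benchmark has only 24 time slots, while our bound falls below $p$ only when $p$ exceeds 62,500. We therefore report no simulation.

## V. Concluding remarks

For large populations and deterministic algorithms, we determined the order of the margin needed to solve a multi-agent MILP under persistent message losses. Indivisibility contributes $\sqrt p$. Unheard local data contribute $f$. When only the capacity measurements differ, disagreement alone contributes $\min\{f,p\}$. These effects add rather than multiply.

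Compared with [3], Algorithm 1 requires identifiers and messages whose length grows with $m$. It also discloses the costs and resource contributions of tentative decisions. Neither its constants nor the degree of its polynomial round bound have been optimized. Whether the same margin can be attained by exchanging prices alone remains open.
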